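# Sharp Limits of Pairwise Trace-Norm Relaxations for Temporal Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kawadia and Urgaonkar detect temporal communities by maximizing a quality function under smoothness and trace-norm constraints. They argue that $m$ snapshots of an $n$-node network reveal clusters of size $\sqrt{n/m}$. We determine how far this approach can go for exact recovery in their planted partition model, with constant edge probabilities $q<1/2<p$. We allow any concave quality function that is a sum over node pairs, where each term may use the whole history of its pair.

For $\log\log n\ll m\le(\alpha_0-\Omega(1))\log n$, the best such program has threshold $(\frac12+o(1))\sqrt{n/\rho^m}$. Here $\rho=1+\frac{(p-q)^2}{q(1-q)}$ and $\alpha_0$ is explicit. For larger $m$ of order $\log n$ there is a second phase, whose exponent we find. For $m$ of order $\log n$ we also find the exponent when each term uses only $o(m)$ snapshots. Finally, we show that the original programs do not achieve exact recovery at size $\sqrt{n/m}$.

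## I. Introduction

A community that is too small to see in one snapshot of a network may become visible if it persists. Chen, Kawadia and Urgaonkar [1] built a convex method on this idea. It scores a candidate structure by a quality function, limits how fast the structure changes, and relaxes the combinatorial constraint to a trace-norm bound. They state that clusters of size $K=\Omega(\sqrt{n/m})$ are recovered exactly, and they conjecture the same when clusters change or overlap.

The quality function and the smoothness measure are design choices. We ask what the best choice achieves, among quality functions that are sums over node pairs. The table gives the answer for a persistent partition. In it, $m\sim\alpha\log n$ and $D$ is the binary relative entropy. The quantities $\alpha_0$, $\alpha_1$ and $\beta$ are defined in Sections III and IV.

| Program | Smallest size recovered exactly |
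|---|---|
| Time-varying program of [1] | at least $c\sqrt n$ |
| Static program of [1], original weights | more than $(n^2/m)^{1/3}$ |
| Best program whose terms use $o(m)$ snapshots, $\alpha<\alpha_1$ | $n^{(1-\alpha D(p\Vert q))/2+o(1)}$ |
| Best pairwise program, $\alpha<\alpha_0$ | $(\frac12+o(1))\sqrt{n/\rho^m}$ |
| Best pairwise program, $\alpha\ge\alpha_0$ | $n^{\beta(\alpha)+o(1)}$ |

**Our approach:** For the lower bounds, we take almost all the off-diagonal mass of the true partition matrix and spread it over pairs from different clusters whose histories look at least as good. Concavity ensures that the objective does not drop. Below the threshold, the new matrix is still positive semidefinite.

For the sharp upper bound, we reward a narrow range of unusually active histories and penalize histories typical of unrelated nodes. The penalty makes room for a dual certificate built from non-backtracking walks. This certificate lowers the top eigenvalue of the normalized noise from $2$ to nearly $1/2$.

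**Remark on terminology:** A program *recovers* the partition if the truth is its unique optimum with probability tending to one (w.h.p.). This is the criterion of [1].

## II. Related Work

For one snapshot, trace-norm and semidefinite relaxations with many clusters are analyzed up to constant or logarithmic factors in [2], [3], [4]. Hajek, Wu and Xu [4] also give deterministic necessary conditions and sufficient conditions for a single community with a general linear score. Their explicit bounds for Gaussian weights do not match when $K=o(\sqrt n)$. Guo, Fang and Lu [5] find the sharp threshold of the standard relaxation with logarithmically many clusters. Our thresholds concern more than $\sqrt n$ clusters and are optimized over the objective.

Information-theoretic limits of temporal block models are studied in [6]. With more than $\sqrt n$ clusters, subgraph counts can beat spectral thresholds [7], [8]. Our lower bounds concern relaxations, and do not apply to such algorithms.

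We borrow several ideas.

- Likelihood ratios serve as entry weights in [9].
- Feasible points of the form "identity plus a small multiple of the data" appear in [10], [11], [4].
- Banks, Kleinberg and Moore [11] use polynomials in non-backtracking matrices to show that the spectral bound on the Lovász function of random regular graphs is nearly tight. Our constant $1/2$ has the same origin.
- The optimality condition in Lemma 2 is of the type used in [2], [3].
- The two phases of our exponent parallel the sparse-mixture detection boundary [12], [13].

## III. Formulation and Algorithm

### A. The Model

**Definition 1 (Multi-snapshot planted partition [1]).** Fix $0<q<1/2<p<1$. The $n$ nodes form disjoint clusters of size $K$, where $2\le K\le n/2$. A pair of distinct nodes is *inner* if both lie in one cluster, and *cross* otherwise. In each snapshot $A^1,\dots,A^m$, inner pairs are joined with probability $p$ and cross pairs with probability $q$, all independently. We set $A^t_{ii}=1$.

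Let $Y^*$ be the partition matrix, equal to $1$ on the diagonal and on inner pairs, and $0$ elsewhere. The *history* of a pair is $x_{ij}=(A^1_{ij},\dots,A^m_{ij})$, and its *count* is $k_{ij}=\sum_tA^t_{ij}$. Histories have law $P$ on inner pairs and $Q$ on cross pairs. The ratio $L=P/Q$ depends only on the count. Put
$$\rho=\frac{p^2}{q}+\frac{(1-p)^2}{1-q},\qquad u=\frac{p^2}{q\rho}\in(p,1),\qquad \alpha_0=\frac1{D(u\Vert q)},\qquad \alpha_1=\frac1{D(p\Vert q)}.$$

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and trace norms. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the product $\circ$ are entrywise, and $J$ is the all-ones matrix.

### B. Pairwise Programs

Fix any sequence $n_0=n^{o(1)}$. Let $\mathcal Y$ be the set of matrices $Y\succeq0$ such that:

- $Y$ has unit diagonal, entries in $[0,1]$, and total sum $nK$;
- every principal submatrix of order at most $n_0$ is a convex combination of partition matrices.

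**Definition 2 (Pairwise program).** A pairwise program maximizes
$$\sum_{i<j}f(x_{ij};Y^1_{ij},\dots,Y^m_{ij})$$
over a feasible set that contains $(Y,\dots,Y)$ for every $Y\in\mathcal Y$. Each $f(x;\cdot)$ is concave, with values in $[-\infty,\infty)$. The function $f$ may depend on $n,m,K,p,q$, and the feasible set may also depend on the data. A term depending only on the diagonals may be added.

Abbreviate $f(x;y,\dots,y)$ to $f(x;y)$. The program has *order* $\ell$ if, for $y\in[0,1]$, $f(x;y)$ is a sum of finite terms that each involve at most $\ell$ coordinates of $x$.

Every $Y\in\mathcal Y$ has trace norm $n$. The definition therefore allows any trace-norm bound $B\ge n$ and any smoothness constraint that constant sequences satisfy. It also allows the triangle inequalities. The quality function analyzed in [1] is
$$-\sum_t\sum_{i,j}C^t_{ij}\,|Y^t_{ij}-A^t_{ij}|\tag{1}$$
with $C^t_{ij}=|A^t_{ij}-s|$ for a number $s\in(q,p)$. It has order one.

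### C. The Optimal Program

All our upper bounds force $Y^1=\dots=Y^m=Y$ and solve
$$\max\ \sum_{i\ne j}w(k_{ij})Y_{ij}\quad\text{s.t.}\quad Y\succeq0,\quad Y_{ii}=1,\quad 0\le Y_{ij}\le1.\tag{2}$$
With $w(k)=k-ms$, this objective equals (1) up to an additive constant.

For the sharp threshold, put $d=ne^{-mD(u\Vert q)}$ and $\mu_0=\sqrt{\rho^m/n}$. For small constants $\eta,\varepsilon>0$, take
$$v(k)=\frac{L(k)}{\sqrt{n\rho^m}}\mathbf 1\{|k-um|\le\eta m\},\qquad w(k)=v(k)-\frac{\mathbf 1\{k\le(q+\eta)m\}}{\sqrt d}-\frac{\varepsilon\mu_0}4.\tag{3}$$
These weights do not depend on $K$.

## IV. Theoretical Analysis

Say that a program is *fooled* if w.h.p. there is a $Y\in\mathcal Y$ that vanishes on all but an $o(1)$ fraction of the inner pairs, and whose constant sequence scores at least as well as the truth. A fooled program does not recover the partition. Throughout, $\varepsilon\in(0,1)$ is fixed. The proofs are in the Appendix.

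**Theorem 1.** *Suppose $m/\log\log n\to\infty$ and $\limsup m/\log n<\alpha_0$. Let $K_0=\frac12\sqrt{n/\rho^m}$.*

*(a) If $K\le(1-\varepsilon)K_0$, every pairwise program is fooled.*

*(b) If $K\ge(1+\varepsilon)K_0$, program (2) with weights (3) and sufficiently small $\eta$ recovers the partition.*

**Remark on Theorem 1:** Each snapshot divides the recoverable size by $\sqrt\rho$. The useful pairs have counts near $um$, which is more than a typical inner pair has. A node belongs to about $d$ cross pairs with such a count. At $\alpha_0$ the exponent of $d$ reaches zero, and the tradeoff changes form.

For $\alpha_0\le\alpha<\alpha_1$, let $u_\alpha\in(p,u]$ solve $\alpha D(u_\alpha\Vert q)=1$. For $\alpha\ge\alpha_1$, let $u_\alpha=p$. Define $\beta(\alpha)=\alpha D(u_\alpha\Vert p)$.

**Theorem 2.** *Suppose $m/\log n\to\alpha\in[\alpha_0,\infty)$.*

*(a) If $K\le n^{\beta(\alpha)-\varepsilon}$, every pairwise program is fooled.*

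*(b) If $K\ge n^{\beta(\alpha)+\varepsilon}$, program (2) with suitable weights recovers the partition.*

The framework of [1] adds up scores one snapshot at a time. The next theorem gives the cost of this restriction.

**Theorem 3.** *Suppose $m/\log n\to\alpha\in(0,\alpha_1)$, and let $\beta_1=(1-\alpha D(p\Vert q))/2$.*

*(a) If $K\le n^{\beta_1-\varepsilon}$, every pairwise program of order $o(m)$ is fooled.*

*(b) If $K\ge n^{\beta_1+\varepsilon}$, program (2) with $w(k)=k-ms$ recovers the partition, for a constant $s<p$ close enough to $p$.*

**Remark on Theorem 3:** Terms that use $o(m)$ snapshots give the same exponent as terms that use one. By (6) below, this exponent is strictly larger than those of Theorems 1 and 2. For example, take $p=3/4$, $q=1/4$ and $\alpha<\alpha_0$. The gain per snapshot is then $3^{1/4}\approx1.32$, against the optimal $\sqrt{7/3}\approx1.53$.

## V. Applications to the Original Method

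The time-varying program of [1] maximizes (1) subject to $\|Y^t\|_*\le B$ and the estrangement constraint
$$\sum_{t<m}\sum_{i,j}A^t_{ij}A^{t+1}_{ij}\,|Y^{t+1}_{ij}-Y^t_{ij}|\le\delta.\tag{4}$$
The analysis there treats $\delta=0$ as forcing a constant solution. However, $Y^t=A^t$ also has zero estrangement, so the solution is free to follow the noise.

**Proposition 1.** *Let $m\le n$, $\delta\ge0$ and $B\ge n$. Let the weights $C^t_{ij}\in[0,1]$, which may depend on the data, be at least a constant $c_0>0$ on edges. Then w.h.p. every optimum of this program satisfies*
$$\sum_t\|Y^t\|_1\ge\frac{c_0q}{6}\,mn^{3/2}.$$

The truth has total mass $mnK$. It is therefore not optimal when $K<c_0q\sqrt n/6$, whatever $m\le n$ is. For $K=o(n)$, the degree-based weights of [1] satisfy the hypothesis w.h.p., since all degrees are $(q+o(1))n$. So the conjectured exact recovery at size $\Theta(\sqrt{n/m})$ fails for this program.

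Theorem 1 of [1] concerns a static program. It maximizes (1) over a single $Y$ with $\|Y\|_*\le n$, using $s=q+(p-q)K/n$. This value of $s$ is too close to $q$.

**Proposition 2.** *If $mK^3\le n^2$, then w.h.p. $Y^*$ is not an optimum of that static program.*

This range includes $K=\Theta(\sqrt{n/m})$, so that theorem does not hold as stated. Theorem 3(b) shows that the same quality function, with a better $s$ and the constraints of (2), does polynomially better than $\sqrt{n/m}$ when $m\sim\alpha\log n$.

## VI. Conclusion

For pairwise relaxations, persistence can give an exponential gain in cluster size. The best rate requires scoring long histories jointly, and in the first phase the optimal threshold is determined to leading order.

The lower bounds apply to any model of overlapping or changing clusters that contains Definition 1 as a special case. The upper bounds are proved for persistent partitions only. We have not bounded what post-processing can extract from an inexact optimum. Row-sum constraints and degree-dependent objectives also lie outside Definition 2.

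## Appendix

### A. Preliminaries

Let $Z$ be a symmetric matrix of order at most $n$, with independent centered entries bounded by $b$. Each of the following holds with probability $1-O(n^{-2})$.

**(T1)** If the variances in each row sum to at most $\sigma^2$, then $\|Z\|$ is $O(\sigma\sqrt{\log n}+b\log n)$. The same bound holds for every sum $|\sum_{j\in C}Z_{ij}|$ over a cluster $C$. These are the matrix [14] and scalar Bernstein inequalities.

**(T2)** If each variance is at most $\sigma^2/n$ for a constant $\sigma>0$, and $b\le n^{-\Omega(1)}$, then $\|Z\|\le2\sigma+o(1)$ [15, Section 2].

Let $\Lambda=\operatorname{logit}p-\operatorname{logit}q$, and define $p_t$ by $\operatorname{logit}p_t=\operatorname{logit}q+t\Lambda$. Thus $p_0=q$, $p_1=p$ and $p_2=u$. The tilted law $QL^t/\mathbb E_QL^t$ has independent Bernoulli$(p_t)$ coordinates. Computing its relative entropy with respect to $Q$ gives
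$$\tfrac1m\log\mathbb E_QL^t=(t-1)D(p_t\Vert q)-tD(p_t\Vert p).\tag{5}$$
In particular, $\log\rho=D(u\Vert q)-2D(u\Vert p)$. The derivative of $D(y\Vert q)-2D(y\Vert p)$ is $\operatorname{logit}u-\operatorname{logit}y$, so
$$D(y\Vert q)-2D(y\Vert p)>D(p\Vert q)\qquad\text{for }p<y\le u.\tag{6}$$
Since $\log L(ym)=m(D(y\Vert q)-D(y\Vert p))$, we also have
$$\frac{L(k)}{\sqrt{n\rho^m}}=\frac{e^{\Lambda(k-um)}}{\sqrt d},\qquad \mu_0=\frac{e^{-mD(u\Vert p)}}{\sqrt d}.\tag{7}$$

Differentiating $D(p_t\Vert p)$ in $t$ shows that
$$D(p_{1\pm1}\Vert p)=\Lambda^2\int_0^1t\,p_{1\pm t}(1-p_{1\pm t})\,dt.$$
As $p>1/2$, the point $p_{1+t}$ is farther from $1/2$ than $p_{1-t}$ is. Therefore
$$D(q\Vert p)>D(u\Vert p).\tag{8}$$

### B. Proofs of Theorems 1(a) and 2(a)

Given a pairwise program, define its gain $\phi(x)=f(x;1)-f(x;0)$. Set $\phi(x)=0$ if both terms are $-\infty$. When both are finite, concavity gives $f(x;y)\ge f(x;0)+y\phi(x)$ on $[0,1]$, with equality at the endpoints. If the truth has objective $-\infty$, every $Y$ scores at least as well. Otherwise it suffices that $\phi$ be finite wherever $Y\ne Y^*$, and that
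$$\sum_{i<j:\ Y_{ij}\ne Y^*_{ij}}\phi(x_{ij})(Y_{ij}-Y^*_{ij})\ge0.\tag{9}$$
Put $\kappa=(K-1)/n$.

**Lemma 1.** *Let $m=O(\log n)$, $K=o(\sqrt n)$ and $\tau=n^{-c}$, with $c\in(0,1)$ fixed. Suppose that, for a constant $0<\sigma<1/2$,*
$$n\,\mathbb E_Q[\kappa L;\ \kappa L>\tau]\to0,\qquad n\,\mathbb E_Q[(\kappa L)^2;\ \kappa L\le\tau]\le\sigma^2.$$
*Then every pairwise program is fooled.*

*Proof.* **Cells.** Given its count, a history is uniformly distributed, under both $P$ and $Q$. Order the histories of each count by gain, and assign them consecutive subintervals of $[0,1]$ of equal length. Give each pair a *rank*, drawn independently and uniformly from the subinterval of its history. Under both laws, the rank is uniform and independent of the count. For a fixed count, the gain is nondecreasing in the rank.

For each $k$ with $\kappa L(k)\le\tau$, cut the ranks into $\lceil(K-1)P(k)/\sqrt\tau\rceil$ equal intervals, called *cells*. If $a$ is not the top cell of its count, let $a^+$ be the next cell up. For such $a$,
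$$\sqrt\tau/2\le(K-1)P(a)\le\sqrt\tau,\qquad Q(a^+)=P(a)/L(k).$$

Call an inner pair *exceptional* if it lies in a top cell or has $\kappa L>\tau$. The expected number of exceptional pairs at a node is at most
$$(m+1)\sqrt\tau+n\,\mathbb E_Q[\kappa L;\ \kappa L>\tau]=o(1).$$
Let $F$ be the set of their endpoints, and let $G$ be its complement. Then $|F|=o(n)$ w.h.p.

**The matrix.** For each non-top cell $a$, let $m_a$ count the inner pairs in $a$ that are not contained in $F$. Let $n_a$ count the cross pairs in $a^+$ that are contained in $G$. We show below that all $n_a>0$ w.h.p. Define $Y$ as follows:

- $Y=Y^*$ on $F\times F$ and on the diagonal;
- $Y_{ij}=m_a/n_a$ on the cross pairs in $a^+$ contained in $G$;
- $Y_{ij}=0$ elsewhere.

Every inner pair not contained in $F$ lies in a non-top cell. Its unit of mass has moved to cross pairs of at least the same gain. In particular, the total mass is preserved.

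If the truth has finite objective, then $\phi>-\infty$ on inner pairs and $\phi<\infty$ on cross pairs. So $\phi$ is finite at both ends of each move, and (9) holds. At most $|F|(K-1)/2$ inner pairs keep their mass, which is an $o(1)$ fraction.

**Feasibility.** Chernoff bounds and a union bound give $m_a\le(1+o(1))n(K-1)P(a)/2$ for all $a$, w.h.p. Condition on the histories and ranks of the inner pairs. There are $N=(1-o(1))n^2/2$ cross pairs in $G$, and their data remain independent. So $n_a$ is binomial with mean
$$\bar n_a=NP(a)/L(k)\ge n/(5\sqrt\tau).$$
Hence w.h.p., uniformly in $a$,
$$\frac{m_a}{\bar n_a}\le(1+o(1))\kappa L(k),\qquad\Big(\frac{\bar n_a}{n_a}-1\Big)^2=O\Big(\frac{\sqrt\tau\log n}{n}\Big).$$

Let $Y^0$ be the block $Y_{GG}$ with $\bar n_a$ in place of $n_a$. The second hypothesis gives $\|Y^0-I\|_F^2=O(n)$. Therefore
$$\|Y_{GG}-Y^0\|_F^2=O(\sqrt\tau\log n)=o(1).$$
The cross entries of $Y^0$ are i.i.d. and at most $2\tau$. They have mean $\bar g\in[0,2\kappa]$ and second moment at most $(\sigma^2+o(1))/n$. So
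$$Y^0=I+\bar g\,(J-Y^*)_{GG}+Z,$$
where $\|Z\|\le2\sigma+o(1)$ by (T2). Since $J\succeq0$ and $\bar g\|Y^*\|\le2K^2/n=o(1)$, we get $Y_{GG}\succeq(1-2\sigma-o(1))I$. Thus $Y\succeq0$.

Finally, the off-diagonal entries of $Y_{GG}$ are at most $2\tau$. On any $n_0$ nodes of $G$ they sum to at most one. That submatrix is therefore a mixture of partitions that each join at most one pair. The block on $F$ is a partition matrix, and $Y$ vanishes between $F$ and $G$. Hence $Y\in\mathcal Y$. ∎

*Proof of Theorem 1(a).* We have $K=o(\sqrt n)$ and
$$n\,\mathbb E_Q(\kappa L)^2\le K^2\rho^m/n\le(1-\varepsilon)^2/4.$$
It remains to check the first hypothesis of Lemma 1. Let $R=QL^2/\rho^m$, under which the count is $\mathrm{Bin}(m,u)$. Then
$$n\,\mathbb E_Q[\kappa L;\ \kappa L>\tau]\le\tau^{-1}R(\kappa L>\tau).$$
The assumption on $m$ gives $d\ge n^{\delta_0}$ for a constant $\delta_0\in(0,1)$. Suppose $c\le\delta_0/4$. Since $\kappa\le(n\rho^m)^{-1/2}$, (7) shows that $\kappa L(k)>\tau$ forces $k-um\ge\delta_0\log n/(4\Lambda)$. By Hoeffding's inequality, this has $R$-probability at most $n^{-c_1}$, where $c_1=\delta_0^2/(8\Lambda^2\alpha_0)$. Take $c=\min(\delta_0/4,c_1/2)$. ∎

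*Proof of Theorem 2(a).* The claim is empty unless $\alpha<\alpha_1$. In that case $u_\alpha=p_t$ for some $t\in(1,2]$, and $\beta=\beta(\alpha)<1/2$ by (6). By (5), $\mathbb E_QL^t=n^{t-1-t\beta+o(1)}$. Hence
$$n\,\mathbb E_Q(\kappa L)^t\le n^{-\varepsilon+o(1)}.$$
Take $\tau=n^{-\varepsilon/2}$. We have $y\le y^t/\tau$ for $y>\tau$, and $y^2\le y^t$ for $0\le y\le\tau$. So both quantities in Lemma 1 tend to zero. ∎

### C. Proof of Theorem 3(a)

Let the order be $\ell=o(m)$. The gain $\phi$ lies in the span of the functions
$$\psi_S(x)=\prod_{t\in S}\frac{x_t-p}{\sqrt{p(1-p)}},\qquad |S|\le\ell.$$
These are orthonormal under $P$. Their number and their sup norms are $n^{o(1)}$.

Choose $\eta>0$ with $\alpha\Lambda\eta<\varepsilon$, and let $g_0=\kappa L\,\mathbf 1\{k\le(p+\eta)m\}$. On the support of $g_0$ we have $L\le n^{\alpha D(p\Vert q)+\varepsilon}$. Using $\mathbb E_QL=1$ and $\kappa\le n\kappa^2$, we obtain
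$$n\,\mathbb E_Qg_0^2\le n^{-\varepsilon},\qquad g_0\le n^{-\varepsilon}.$$
With $N_0=n(K-1)/2$, define
$$\Gamma_{SS'}=\frac1{N_0}\sum_{\text{cross pairs}}(g_0\psi_S\psi_{S'})(x_{ij}),\qquad z_S=\frac1{N_0}\sum_{\text{inner pairs}}\psi_S(x_{ij}).$$
All these variables have variance $O(1/n)$. Moreover, $\mathbb Ez=e_\emptyset$, and
$$\mathbb E\Gamma_{SS'}=(1-K/n)\,\mathbb E_P[\psi_S\psi_{S'};\ k\le(p+\eta)m].$$
The omitted event has $P$-probability $n^{-\Omega(1)}$. By Chebyshev's inequality, w.h.p. all entries of $\Gamma-I$ and $z-e_\emptyset$ are at most $n^{-\Omega(1)}$ in absolute value. So $\theta=\Gamma^{-1}z$ exists, and $\|\theta-e_\emptyset\|_1\le n^{-\Omega(1)}$. The function $g=g_0\sum_S\theta_S\psi_S$ therefore satisfies $0\le g\le2g_0$.

Let $Y$ have unit diagonal, zeros on inner pairs, and $g(x_{ij})$ on cross pairs. The equation $\Gamma\theta=z$ gives equality in (9). Its row $S=\emptyset$ shows that the total mass is $nK$.

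Write
$$Y=I+(\mathbb E_Qg)(J-Y^*)+\sum_S\theta_SZ_S,$$
where $Z_S$ holds the centered values of $g_0\psi_S$ on cross pairs, and $\mathbb E_Qg\in[0,2\kappa]$ is computed with $\theta$ fixed. By (T1), $\|Z_S\|\le n^{-\varepsilon/2+o(1)}$ for all $S$. Since $K=o(\sqrt n)$, it follows that $Y\succeq(1-o(1))I$. The condition on small submatrices follows as in Lemma 1. ∎

### D. Proofs of Theorems 2(b) and 3(b)

Let $W_{ij}=w(k_{ij})$ for $i\ne j$, and $W_{ii}=0$.

**Lemma 2.** *Suppose a symmetric matrix $M\preceq\lambda I$ satisfies:*

- *$W_{ij}\ge M_{ij}+\mu$ on inner pairs;*
- *$W_{ij}\le M_{ij}-\nu$ on cross pairs;*
- *$|\sum_{j\in C}M_{ij}|\le\xi$ for every node $i$ and cluster $C$.*

*If $\lambda+3\xi<K\mu$ and $3\xi<K\nu$, then $Y^*$ is the unique optimum of (2).*

*Proof.* Let $Y=Y^*+\Delta$ be feasible. The diagonal of $\Delta$ is zero, its inner part $\Delta_{\rm in}$ is nonpositive, and its cross part $\Delta_{\rm cr}$ is nonnegative.

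The projection $\Pi=I-Y^*/K$ satisfies $\Pi Y^*=0$ and $\operatorname{tr}(\Pi Y)=\|\Delta_{\rm in}\|_1/K$. The third hypothesis gives $\|M-\Pi M\Pi\|_\infty\le3\xi/K$. Since $Y\succeq0$,
$$\langle M,\Delta\rangle=\langle\Pi M\Pi,Y\rangle+\langle M-\Pi M\Pi,\Delta\rangle\le\frac\lambda K\|\Delta_{\rm in}\|_1+\frac{3\xi}K\|\Delta\|_1.$$
Hence, for $\Delta\ne0$,
$$\langle W,\Delta\rangle\le\langle M,\Delta\rangle-\mu\|\Delta_{\rm in}\|_1-\nu\|\Delta_{\rm cr}\|_1<0.\qquad∎$$

*Proof of Theorem 2(b).* Binomial tail estimates give
$$p'=P(k\ge u_\alpha m)=n^{-\beta(\alpha)+o(1)},\qquad q'=Q(k\ge u_\alpha m)\le n^{-1+o(1)}.$$
Take $w(k)=\mathbf 1\{k\ge u_\alpha m\}-p'/2$ and $M=W-\mathbb EW$. We may use $\mu=p'/2$ and $\nu=p'/3$. By (T1), we may take $\lambda,\xi\le n^{o(1)}\sqrt{Kp'}$. Since $Kp'\ge n^{\varepsilon-o(1)}$, Lemma 2 applies. ∎

*Proof of Theorem 3(b).* Choose $s\in(q,p)$ with $\alpha D(s\Vert q)>\alpha D(p\Vert q)-\varepsilon$. Put $g(k)=(k-ms+1)_+$. Its support has $Q$-probability $n^{-\alpha D(s\Vert q)+o(1)}$, so $\mathbb E_Qg=o(1)$.

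Let $M$ have zero diagonal, with $M_{ij}=k_{ij}-mp$ on inner pairs and $M_{ij}=g(k_{ij})-\mathbb E_Qg$ on cross pairs. As $w\le g-1$, we may use $\mu=m(p-s)$ and $\nu=1/2$. By (T1), we may take
$$\lambda,\xi\le n^{o(1)}\big(\sqrt K+n^{\beta_1+\varepsilon/2}\big)=o(K).$$
Lemma 2 applies. ∎

### E. Proof of Theorem 1(b)

Define polynomials by $U_0=1$, $U_1(y)=y$ and $U_{l+1}=yU_l-U_{l-1}$. They are orthonormal for the semicircle law on $[-2,2]$.

For a symmetric matrix $X$ with zero diagonal, let $N_0=I$ and
$$(N_l)_{ij}=\sum X_{i_0i_1}\cdots X_{i_{l-1}i_l}.$$
The sum is over walks from $i_0=i$ to $i_l=j$ that do not backtrack, meaning $i_{t+1}\ne i_{t-1}$.

**Lemma 3.** *Let the entries of $X$ above the diagonal be i.i.d., centered, and bounded by $b\le n^{-\Omega(1)}$. Let their variance be $(1-o(1))/n$ and at most $1/n$. For fixed $l\ge1$, w.h.p.*
$$\|N_l-U_l(X)\|=o(1),\qquad\|N_l\|_\infty=O\big((\log n)^l(n^{-1/2}+b^l)\big).$$

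*Proof.* Define $N_{l,a}$ like $N_l$, but with the first factor raised to the power $a$. Let $V_a=\operatorname{diag}(\sum_jX_{ij}^a)$. Separating the walks that return to their start at the second step gives
$$X^{\circ a}N_l=N_{l+1,a}+V_{a+1}N_{l-1}-N_{l-1,a+2},$$
where the last term is absent for $l=1$.

By (T2) and Bernstein's inequality, w.h.p. $\|X\|\le3$ and $\|V_2-I\|=o(1)$. Absolute row sums then give $\|X^{\circ a}\|,\|V_a\|\le2b$ for $a\ge3$. Induction on $l$ shows that $\|N_l\|=O(1)$, that $\|N_{l,a}\|=o(1)$ for $a\ge3$, and that
$$\|N_{l+1}-XN_l+N_{l-1}\|=o(1).$$
This proves the first claim.

For the second claim, let $h=\lceil\log n\rceil$ and expand $\mathbb E(N_l)_{ij}^{2h}$ over $2h$-tuples of walks. A tuple contributes only if it uses each of its edges at least twice. If it has $E$ distinct edges, it contributes at most $n^{-E}b^{2hl-2E}$.

Traverse the walks in order, treating $i$ and $j$ as already visited. Call a step *fresh* if it uses a new edge. Let $z$ count the fresh steps that end at a visited vertex. The tuple then has $E-z$ vertices other than $i,j$.

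The last fresh step of a walk must end at a visited vertex. Otherwise the walk would not yet be at $j$, and since it cannot backtrack, its next step would also be fresh. So at most $z$ walks contain fresh steps, and $E\le lz$.

Group the tuples by shape, that is, up to relabeling the vertices other than $i,j$. There are at most $(2hl)^{2hl}$ shapes. Each contributes at most
$$n^{-z}b^{2hl-2E}\le\max(n^{-1/2},b^l)^{2h}.$$
For $z\ge h$ this uses $E\le hl$, and for $z<h$ it uses $E\le lz$. By Markov's inequality, $|(N_l)_{ij}|$ exceeds $e^2(2hl)^l\max(n^{-1/2},b^l)$ with probability at most $n^{-4}$. A union bound finishes the proof. ∎

We now build the matrix $M$ required by Lemma 2. Put $\gamma=K\mu_0\ge(1+\varepsilon)/2$.

**Step 1: The weights.** As before, $d\ge n^{\delta_0}$. Using (8), choose $\eta>0$ so small that
$$q+\eta<p<u-\eta,\qquad D(q+\eta\Vert p)>D(u\Vert p),$$
$$2\Lambda\eta<D(u\Vert q),\qquad12\Lambda\eta\alpha_0\le\delta_0.$$
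Call a count *rewarded* if $|k-um|\le\eta m$, and *penalized* if $k\le(q+\eta)m$. By (7), on rewarded counts $v$ lies between
$$b_-=d^{-1/2}e^{-\Lambda\eta m}\qquad\text{and}\qquad b=d^{-1/2}e^{\Lambda\eta m}.$$
The choice of $\eta$ gives
$$b\le b^2/b_-\le n^{-\delta_0/4},\qquad n^{-1/2}/b_-=e^{-\Omega(m)}.\tag{10}$$

Rewarded counts have probability $1-o(1)$ under $R=QL^2/\rho^m$. Hence
$$\mathbb E_Qv^2=\frac{1-o(1)}n\le\frac1n,\qquad\mathbb E_Pv=(1-o(1))\mu_0,\qquad\mathbb E_Qv\le\frac1{\sqrt{n\rho^m}}=o(\mu_0).$$
The expected penalty on an inner pair is at most $d^{-1/2}e^{-mD(q+\eta\Vert p)}$, which is $o(\mu_0)$ by (7). Therefore
$$\mu:=\mathbb E_Pw=(1-\varepsilon/4-o(1))\mu_0,\qquad\operatorname{Var}_Pw\le2b\mu_0.\tag{11}$$

**Step 2: Lowering the top eigenvalue.** By symmetry, we may take the partition to be uniformly random. Let $k'_{ij}=k_{ij}$ on cross pairs, and draw $k'_{ij}$ afresh from $Q$ on inner pairs. The array $k'$ is i.i.d. and independent of the partition. Put $X_{ij}=v(k'_{ij})-\mathbb E_Qv$ for $i\ne j$. Lemma 3 applies to $X$.

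Fix an even integer $r\ge12/\varepsilon$. Under the semicircle law reweighted by $(2-y)^r$, the variable $(2-y)/4$ is $\mathrm{Beta}(r+\frac32,\frac32)$. So $y$ has mean $-2r/(r+3)$. Expanding $(2-y)^r$ in the $U_l$ then gives constants $a>0$ and $a_2,\dots,a_r$ such that, for all real $y$,
$$y+\sum_{l=2}^ra_lU_l(y)=\lambda_0-a(2-y)^r\le\lambda_0,\qquad\lambda_0=\frac{r+3}{2r}\le\frac12+\frac\varepsilon8.$$

Let $H=\sum_{l=2}^ra_lN_l$. By Lemma 3, w.h.p.
$$X+H\preceq(\lambda_0+o(1))I,\qquad\|H\|=O(1),\qquad\|H\|_\infty\le\zeta,$$
where $\zeta=(\log n)^{r+1}(n^{-1/2}+b^2)$. Since $m/\log\log n\to\infty$, (10) gives $\zeta=o(b_-)$.

**Step 3: Fitting the correction to the weights.** Let
$$\pi=Q(\text{penalized}\mid\text{not rewarded})=1-e^{-\Omega(m)}.$$
Set $\chi_{ij}=1$ if $i=j$ or $k'_{ij}$ is rewarded. Set $\chi_{ij}=1/\pi$ if $k'_{ij}$ is penalized, and $\chi_{ij}=0$ otherwise.

Given $X$, the $\chi_{ij}$ with $i<j$ are independent, with mean one and variance at most $e^{-\Omega(m)}$. The rows of $H$ have Euclidean norm $O(1)$. So (T1) gives $\|H\circ\chi-H\|=o(1)$. Define
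$$M^0=(1+\zeta/b_-)X+H\circ\chi.$$
Then $M^0\preceq(\lambda_0+o(1))I$, $\|M^0\|=O(1)$ and $\|M^0\|_\infty\le3b$.

On a cross pair,
$$M^0_{ij}-W_{ij}=\frac{\varepsilon\mu_0}4-\Big(1+\frac\zeta{b_-}\Big)\mathbb E_Qv+\Big[\frac\zeta{b_-}v(k_{ij})+\frac{\mathbf 1\{k_{ij}\text{ penalized}\}}{\sqrt d}+H_{ij}\chi_{ij}\Big].$$
The bracket is nonnegative in all three cases:

- For a rewarded count, its first term is at least $\zeta$.
- For a penalized count, $d^{-1/2}\ge b_-\ge\zeta/\pi$.
- For any other count, the bracket is zero.

Hence $W_{ij}\le M^0_{ij}-\nu$ on cross pairs, with $\nu=\varepsilon\mu_0/8$.

**Step 4: Restoring the inner pairs.** Given $k'$, each cluster $C$ is a uniformly random $K$-subset. The conditional mean of $\sum_{j\in C}|M^0_{ij}|$ is at most
$$K\|M^0\|/\sqrt n=O(\gamma\rho^{-m/2}).$$
Chernoff bounds hold for sampling without replacement [16]. So w.h.p., for all $i$ and $C$,
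$$\sum_{j\in C}|M^0_{ij}|=O(\gamma\rho^{-m/2}+b\log n)=o(\gamma).$$
In particular, $\|M^0\circ Y^*\|=o(\gamma)$.

Let $Z_{ij}=W_{ij}-\mu$ on inner pairs, and $Z_{ij}=0$ elsewhere. Its entries are at most $2b$ in absolute value. By (11), the variances in each row sum to at most $2b\gamma$. By (T1), its norm and its cluster sums are $o(\gamma)$.

The matrix $M=M^0-M^0\circ Y^*+Z$ satisfies the three listed hypotheses of Lemma 2, with $\lambda=\lambda_0+o(\gamma)$ and $\xi=o(\gamma)$. We have $K\nu=\varepsilon\gamma/8>3\xi$ for large $n$. Finally,
$$\frac{\lambda_0}\gamma\le\frac{1+\varepsilon/4}{1+\varepsilon}<1-\frac\varepsilon4,$$
so (11) gives $\lambda+3\xi<K\mu$ for large $n$. Lemma 2 completes the proof. ∎

### F. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We have
$$\mathbb E(A^t-I)=qJ+(p-q)Y^*-pI\succeq-I.$$
By (T2) and a union bound, w.h.p. $A^t-I\succeq-3\sqrt n\,I$ for all $t$. The matrices
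$$\tilde Y^t=I+\frac{A^t-I}{3\sqrt n}$$
are then positive semidefinite, with trace norm $n$. The left side of (4) vanishes for them, so they are feasible.

Let $S=\sum_t\sum_{i\ne j}C^t_{ij}A^t_{ij}$, which is at least $c_0qmn^2/2$ w.h.p. The objective at $\tilde Y$ is $-S+S/(3\sqrt n)$. The objective at any sequence is at most $-S+\sum_t\|Y^t\|_1$. So every optimum has $\sum_t\|Y^t\|_1\ge S/(3\sqrt n)$. ∎

*Proof of Proposition 2.* Fix a cluster $C$. For $i\notin C$, let $S_i=\sum_{j\in C}(k_{ij}-ms)$. These variables are independent, and each is distributed as $\mathrm{Bin}(mK,q)-mKs$.

The hypothesis gives $mK(s-q)\le\sqrt{mK}$. So $\Pr(S_i>0)$ is bounded below by a positive constant. For large $mK$ this follows from the central limit theorem, and for bounded $mK$ it follows from $s<1$. Hence w.h.p. some $S_i$ is positive.

Represent $Y^*$ as the Gram matrix in which each node receives the basis vector of its cluster. Rotate the vector of node $i$ by a small angle $\theta>0$ toward the vector of $C$. The trace norm remains $n$, and the entries remain in $[0,1]$. The objective changes by $2S_i\theta+O(\theta^2)$, which is positive for small enough $\theta$. ∎
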